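# Invexity of Admissible Functions via a Radial Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex penalties are widely used in signal restoration, and it is useful to know when they are *invex*, that is, when all their stationary points are global minimizers. The main theorem of Pinilla & Thiyagalingam (2024, Theorem 3) asserts that a family of *admissible* penalties is invex, is closed under sums and compositions, and is quasi-invex under a weaker hypothesis. We derive its invexity and quasi-invexity statements from one derivative, taken in the radial direction. The argument needs no reduction to one dimension, no subgradient of minimum norm, and no subdifferential calculus. The printed theorem is false for some admissible functions. We identify these exceptions exactly and prove each clause in every other case. The same argument shows that the associated total-variation regularizers are invex in every dimension.

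## 1 Introduction

Many restoration methods estimate a signal $x\in\mathbb R^n$ through the program

$$\underset{x\in\mathbb R^n}{\text{minimize}}\;\; g(x)\quad\text{subject to } f(x)\le\epsilon, \tag{1}$$

with a regularizer $g$ and a fidelity term $f$. Popular choices for both have the form $\sum_i s(|x[i]|)$, with $s$ increasing but not convex. Invexity, introduced by Hanson (1981) and extended to non-smooth functions by Reiland (1990), is a substitute for convexity in this setting. It replaces the displacement $x-y$ in the subgradient inequality by a *kernel* $\eta(x,y)$.

Pinilla & Thiyagalingam (2024), cited below as PT, build their theory on a structural result about such functions, their Theorem 3. Table 1 lists the approaches known to us to this theorem and its special cases. Pinilla et al. (2022) locate the stationary points of particular regularizers and invoke the characterization of invexity by stationary points. The proof of that characterization selects a subgradient of minimum norm and applies the projection inequality (see Nishioka, 2025, Appendix A). PT make such a selection in one dimension and then assemble the coordinates with a lemma on separable sums. Nishioka (2025, Theorems 9 and 13) avoids the selection for increasing concave transforms of convex functions, using the non-smooth chain rule and the same assembly.

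**Table 1:** Ingredients of invexity proofs for separable penalties.

| Ref | Functions | Reduction to one dimension | Further tool |
|---|---|---|---|
| Pinilla et al. (2022) | particular regularizers | Yes | characterization by stationary points |
| PT, Appendix A | admissible | Yes | subgradient of minimum norm |
| Nishioka (2025) | separable sums of concave–convex composites | Yes | non-smooth chain rule |
| This paper | every invex admissible function | **No** | **None** |

Our starting point is that all these functions decrease when $y$ moves toward the origin. A descent direction is therefore known in advance, and only its length has to be chosen.

The underlying ideas have precedents. Rescaling a descent direction to obtain a kernel goes back to Ben-Israel & Mond (1986), and Nishioka (2025, Theorem 7) rescales $x-y$ for pseudoconvex functions. The direction toward a minimizer underlies variational coherence (Zhou et al., 2017) and quasar-convexity (Hinder et al., 2020). Pinilla & Egiazarian (2026) use a constant multiple of it as the kernel of a non-negative blind deconvolution objective. We let the multiple depend on the point, and obtain the following contributions.

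- We give a self-contained proof in which one inequality yields both invexity and quasi-invexity. One explicit kernel serves two functions, their sum and their composition.
- We determine exactly when each clause of PT's theorem holds. In particular, composition preserves invexity but need not preserve admissibility.
- We prove invexity of total-variation regularizers in any dimension. In dimensions two and three, PT state only quasi-invexity.

## 2 Preliminaries

We write $x[i]$ for the $i$-th coordinate of $x$, and $\mathbf 1$ for the all-ones vector. As in PT, the subdifferential of a locally Lipschitz function $h:\mathbb R^n\to\mathbb R$ is that of Clarke (1990, Theorem 2.5.1):

$$\partial h(y)=\operatorname{conv}\Big\{\lim_{k\to\infty}\nabla h(z_k)\;:\;z_k\to y,\ h\text{ is differentiable at each }z_k\Big\}. \tag{2}$$

Our proof of the main theorem uses nothing else from non-smooth analysis.

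**Definition 1.** A function $h$ is *invex* with kernel $\eta:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ if it is locally Lipschitz and

$$h(x)-h(y)\ge\zeta^T\eta(x,y)\qquad\text{for all }x,y\text{ and all }\zeta\in\partial h(y).$$

It is *quasi-invex* with kernel $\eta$ if it is locally Lipschitz and $h(x)\le h(y)$ implies $\zeta^T\eta(x,y)\le0$ for all $\zeta\in\partial h(y)$.

The zero kernel makes every locally Lipschitz function quasi-invex, so quasi-invexity is informative only when a kernel is named. See Zălinescu (2014) for a critique of trivial statements in this literature.

## 3 Invex and Quasi-invex Function Sets

We first recall the family studied by PT.

**Definition 2 (Admissible function).** A *profile* is a function $s:[0,\infty)\to[0,\infty)$ with $s(0)=0$ that is differentiable on $(0,\infty)$ with $s'\ge0$. The function with profile $s$ is

$$h(x)=\sum_{i=1}^n s(|x[i]|).$$

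It is *admissible* if, on $(0,\infty)$, we have $s'>0$ and the ratio $s(w)/w^2$ is non-increasing.

Let $f,g$ be admissible with profiles $s_f,s_g$, and let $\alpha,\beta\ge0$. Put $h_s=\alpha f+\beta g$, and let $h_c$ be the function with profile $s_f\circ s_g$. Theorem 3 of PT asserts that (i) $f$ and $g$ are invex, (ii) $h_s$ is admissible and hence invex, (iii) $h_c$ is admissible, and (iv) all four functions are quasi-invex if $s'>0$ is relaxed to $s'\ge0$.

This cannot be proved verbatim. For example, $s_f(w)=s_g(w)=w^2$ gives the composite profile $w^4$, which violates (iii). Two more notions let us state what is true.

**Definition 3.** For a profile $s$ and $w>0$, define

$$d_s(w)=\lim_{\delta\downarrow0}\ \inf_{|u-w|<\delta}s'(u),\qquad e_s(w)=\frac{w\,s'(w)}{s(w)}\quad(\text{when }s(w)>0).$$

The function with profile $s$ is *non-degenerate* if it is locally Lipschitz and $d_s>0$ on $(0,\infty)$.

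Local Lipschitz continuity is already part of Definition 1, and $d_s=s'$ when $s'$ is continuous. For admissible profiles that are continuously differentiable on $(0,\infty)$, non-degeneracy therefore asks only that Definition 1 be applicable.

**Theorem 1.** Let $f,g,h_s,h_c$ be as above.

1. The function $f$ is invex if and only if it is non-degenerate. If $f$ and $g$ are non-degenerate, then $f,g,h_s,h_c$ are all invex with a common kernel $\eta(x,y)=-\tau(y)\,y$, where $\tau\ge0$.
2. The function $h_s$ is admissible if and only if $\alpha+\beta>0$.
3. The function $h_c$ is admissible if and only if $e_{s_f}(s_g(w))\,e_{s_g}(w)\le2$ for all $w>0$.
4. Relax $s_f',s_g'>0$ to $s_f',s_g'\ge0$. Then each of $f,g,h_s,h_c$ that is locally Lipschitz is quasi-invex with the kernel $\eta(x,y)=-y$.

The proof is in Appendix A. It rests on the identity

$$\nabla h(z)^Ty=\sum_{i:\,y[i]\ne0}|y[i]|\,s'(|z[i]|), \tag{3}$$

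valid at points of differentiability $z$ near $y$. The kinks of the absolute values at $y$ lie in the coordinates with $y[i]=0$, and those coordinates do not enter the inner product.

### 3.1 Exceptions to the Printed Statement

Each restriction in Theorem 1 excludes actual examples.

- The profile $\sqrt w$ is admissible but is not Lipschitz at zero, so Definition 1 does not apply to it.
- There is a Lipschitz admissible function that is not invex (Appendix B). The argument in PT passes from $s'(w)>0$ to $0\notin\partial s(w)$, which can fail when $s'$ is discontinuous.
- For $\alpha=\beta=0$, the sum is the zero function, which is invex but not admissible.
- The composite profile $w^4$ above is invex but not admissible.

Admissibility gives $0<e_s\le2$, and $s(w)/w$ is non-increasing exactly when $e_s\le1$. Hence $h_c$ is admissible whenever one of the two profiles has this stronger property, which is the condition on sparseness measures in Gribonval & Nielsen (2007).

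### 3.2 Functions Without Regularity

The first two exceptions come from the use of Clarke's subdifferential. They disappear if invexity is expressed through the directional derivative $h'(y;v)=\lim_{t\downarrow0}(h(y+tv)-h(y))/t$.

**Proposition 1.** Let $h$ have a profile with $s'>0$. There is a kernel $\eta$ such that $h'(y;\eta(x,y))$ exists and is at most $h(x)-h(y)$ for all $x,y$.

This covers every admissible function and every composition $h_c$, including $\sum_i|x[i]|^p$ for $0<p<1$. The proof is at the end of Appendix A.

## 4 Applications

We now examine what happens when admissible functions are combined with linear operators and with data. The verifications are in Appendix C.

### 4.1 Total Variation Regularizers

Linear maps send rays from the origin to rays from the origin, so the radial argument is unaffected by them.

**Corollary 1.** Let $g_j:\mathbb R^{m_j}\to\mathbb R$ be non-degenerate admissible functions, and let $A_j\in\mathbb R^{m_j\times n}$ be arbitrary, for $j=1,\dots,J$. Then $G(x)=\sum_jg_j(A_jx)$ is invex.

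Taking the $A_j$ to be the difference operators along the axes of an image gives total variation in any dimension. PT (Theorem 4 and Appendix B.1) use full row rank to obtain invexity for one operator and quasi-invexity for two or three.

### 4.2 Data Terms and the Alternating Direction Method of Multipliers (ADMM)

If $f$ and $g$ are admissible as functions of $x$, then the origin is the unique solution of (1) for every $\epsilon\ge0$. In restoration, the fidelity term is instead $f(Ax-b)$, and the two terms no longer decrease toward a common point. Theorem 1 does not extend to this situation.

**Example 1.** The function $h(x)=|x|+\tfrac12(1-\cos x)$ on $\mathbb R$ is admissible and non-degenerate, but $h(x)+h(x-2\pi)$ is not invex. Moreover, for the program

$$\text{minimize }\;h(x)+h(z)\quad\text{subject to }x+z=2\pi, \tag{4}$$

both the ordinary and the augmented Lagrangian have a saddle point, yet ADMM with penalty $\rho=1$ has a non-optimal fixed point.

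Theorem 9 of PT asserts global convergence of ADMM under a saddle-point hypothesis. The scaled Lagrangian printed there is unbounded above in the dual variable, so that hypothesis is vacuous if read literally. If it is read for either of the usual Lagrangians, Example 1 contradicts the theorem.

## 5 Discussion, Limitations and Conclusions

The invexity of admissible functions comes from their growth along rays from the origin. Sums and compositions of profiles inherit this growth, so one computation handles them all. The condition on $s(w)/w^2$ plays no part in invexity, and it is the only part of admissibility that composition can destroy.

Theorem 1 omits only those instances of the printed theorem that are false or fall outside Definition 1. It concerns the penalties themselves. As Example 1 shows, global guarantees for restoration algorithms need further hypotheses that involve the data.

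## A Proof of Theorem 1

Every profile is non-decreasing, and a profile with $s'>0$ is positive on $(0,\infty)$. A function is locally Lipschitz exactly when its profile is, as one sees by restricting it to a coordinate axis.

**Lemma 1 (Radial inequality).** Let $h$ be locally Lipschitz with profile $s$. For all $y$ and all $\zeta\in\partial h(y)$,

$$\zeta^Ty\;\ge\;m_h(y):=\sum_{i:\,y[i]\ne0}|y[i]|\,d_s(|y[i]|)\;\ge\;0.$$

*Proof.* Let $h$ be differentiable at a point $z$ close to $y$. If $y[i]\ne0$, then $z[i]$ has the sign of $y[i]$, so $\nabla h(z)[i]\,y[i]=|y[i]|\,s'(|z[i]|)$. Summing gives (3). Letting $z\to y$ proves the inequality for every limit of gradients in (2), and it persists under convex combinations. $\square$

*Proof of Theorem 1.* We take the four statements in order.

**Statement 1.** Let $h$ be non-degenerate. Then $m_h(y)>0$ for $y\ne0$. Put $\tau_h(y)=h(y)/m_h(y)$ for $y\ne0$, and $\tau_h(0)=0$. For any $\tau\ge\tau_h(y)$ and $\zeta\in\partial h(y)$, Lemma 1 and $h\ge0$ give

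$$\zeta^T(-\tau y)\;\le\;-\tau\,m_h(y)\;\le\;-h(y)\;\le\;h(x)-h(y). \tag{5}$$

Thus $h$ is invex.

Suppose $f,g$ are non-degenerate and $\alpha+\beta>0$. The profiles of $h_s$ and $h_c$ are locally Lipschitz. Their derivatives are

$$\alpha s_f'+\beta s_g'\qquad\text{and}\qquad(s_f'\circ s_g)\,s_g'. \tag{6}$$

Both are locally bounded away from zero on $(0,\infty)$, since $s_g$ maps this interval continuously into itself. Hence (5) applies to all four functions with $\tau=\max(\tau_f,\tau_g,\tau_{h_s},\tau_{h_c})$. If $\alpha=\beta=0$, omit $\tau_{h_s}$, since the zero function is invex with every kernel.

Conversely, let $f$ be invex, and hence locally Lipschitz. If $d_{s_f}(w)=0$ for some $w>0$, choose $w_k\to w$ with $s_f'(w_k)\to0$. Then $\nabla f(w_k\mathbf 1)=s_f'(w_k)\mathbf 1\to0$, so $0\in\partial f(w\mathbf 1)$. Invexity gives $0=f(0)\ge f(w\mathbf 1)>0$, a contradiction.

**Statement 2.** The ratio $(\alpha s_f(w)+\beta s_g(w))/w^2$ is a non-negative combination of non-increasing functions. The first derivative in (6) is positive exactly when $\alpha+\beta>0$.

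**Statement 3.** The profile $s=s_f\circ s_g$ has $s'>0$ by (6), and

$$\Big(\frac{s(w)}{w^2}\Big)'=\frac{s(w)}{w^3}\Big(e_{s_f}(s_g(w))\,e_{s_g}(w)-2\Big).$$

The ratio is non-increasing exactly when the last factor is never positive.

**Statement 4.** Lemma 1 gives $\zeta^T(-y)\le0$ for every locally Lipschitz function that has a profile. Clearly $f,g,h_s$ have profiles. For $h_c$, note that $s_g$ is non-decreasing and $s_g(w)/w^2$ is non-increasing, so one zero of $s_g$ in $(0,\infty)$ forces $s_g\equiv0$. Thus either $h_c\equiv0$, or $s_g>0$ on $(0,\infty)$ and (6) shows that $s_f\circ s_g$ is a profile. $\square$

*Proof of Proposition 1.* For $y\ne0$, the map $t\mapsto h((1+t)y)$ has derivative

$$E(y)=\sum_{i:\,y[i]\ne0}|y[i]|\,s'(|y[i]|)>0$$

at $t=0$. Take $\eta(x,y)=-h(y)\,y/E(y)$ for $y\ne0$, and $\eta(x,0)=0$. Then $h'(y;\eta(x,y))=-h(y)\le h(x)-h(y)$. $\square$

## B A Lipschitz Admissible Function That Is Not Invex

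For $k\ge2$, let $\varphi_k(t)=\max\{0,\,1-4^k|t-1-2^{-k}|\}$. These tents have height one, integrals $4^{-k}$, and disjoint supports in $(1,2)$. Define

$$q=\sum_{k\ge2}(1-2^{-k})\varphi_k,\qquad s(w)=w-\int_0^wq(t)\,dt.$$

Since $0\le q<1$ and $q$ is continuous away from $1$, the function $s$ is Lipschitz and $s'(w)=1-q(w)\in(0,1]$ for $w\ne1$.

If the support of $\varphi_k$ meets $[1,1+u]$, then $2^{-k}\le2u$. Therefore $\int_1^{1+u}q\le16u^2/3$. Since $q=0$ on $[0,1]$, it follows that $s'(1)=1$.

We have $s(w)=w$ on $[0,1]$ and $\int_0^\infty q\le1/12$, so $s(w)\ge w/2$ for all $w$. Hence $e_s\le2$, and the function with profile $s$ is admissible. However, $s'(1+2^{-k})=2^{-k}$, so $d_s(1)=0$. By Statement 1 of Theorem 1, this function is not invex. $\square$

## C Proofs for Section 4

*Proof of Corollary 1.* List the rows of all the $A_j$ as $a_k^T$, so that $G(x)=\sum_ks_k(|a_k^Tx|)$. This function is locally Lipschitz. At a point of differentiability $z$ near $y$, differentiate $t\mapsto G(z+ty)$ at zero. The terms with $a_k^Ty=0$ are constant in $t$, so

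$$\nabla G(z)^Ty=\sum_{k:\,a_k^Ty\ne0}|a_k^Ty|\,s_k'(|a_k^Tz|).$$

As in Lemma 1, every $\zeta\in\partial G(y)$ satisfies

$$\zeta^Ty\ge m(y):=\sum_{k:\,a_k^Ty\ne0}|a_k^Ty|\,d_{s_k}(|a_k^Ty|).$$

If $G(y)>0$, then $m(y)>0$, and (5) holds with $\tau=G(y)/m(y)$. If $G(y)=0$, take $\tau=0$. $\square$

*Verification of Example 1.* The profile $s(w)=w+\frac12(1-\cos w)$ satisfies $\frac12\le s'\le\frac32$ and $s(w)\ge w$. Hence $e_s\le\frac32$, and $h$ is admissible and non-degenerate.

The function $F(x)=h(x)+h(x-2\pi)$ is smooth near $\pi$, with $F'(\pi)=0$ and $F(\pi)=2\pi+2>2\pi=F(0)$. It is therefore not invex.

Put $r=x+z-2\pi$ and $L_\rho(x,z,v)=h(x)+h(z)+vr+\frac\rho2r^2$. Since $h(x)\ge x$, for every $\rho\ge0$ and all $x,z,v$ we have

$$L_\rho(0,2\pi,v)=2\pi\le L_\rho(x,z,-1).$$

Thus $(0,2\pi,-1)$ is a saddle point, and the optimal value of (4) is $2\pi$. Both constraint matrices equal $1$, so PT's singular-value conditions hold with $\rho=1$.

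Start ADMM at $(x,z,v)=(\pi,\pi,-1)$. The $x$-update minimizes $h(u)+\frac12(u-\pi-1)^2$. This is the sum of $|u|$ and a smooth function with second derivative at least $\frac12$, so it is strictly convex. Its derivative vanishes at $u=\pi$, so the update returns $\pi$. The $z$-update then solves the same problem and also returns $\pi$. The residual is zero, so $v$ is unchanged. The objective therefore stays at $2\pi+2$ in every iteration. $\square$
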